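# The Price of Rare Communication under One-Point Feedback, with Applications to Distributed and Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-smooth convex optimization on $M$ devices that observe only noisy function values and communicate $R$ times. Let $\kappa=GD/\varepsilon$, where $G$ is the Lipschitz constant, $D$ the diameter of the domain and $\varepsilon$ the accuracy. We prove that in high dimension, for $R\lesssim\kappa^2$, no method can be faster than a single device by more than a factor $\min\{M,\max(R^{3/2},R^3/\kappa^2)\}$, up to logarithms. The bound allows arbitrary queries and arbitrary messages. We also give a sliding-type method with speed-up $\min\{M,\max(R,R^3/\kappa^2)\}$. The two bounds match for $R\ge\kappa^{4/3}$. In particular, linear speed-up on $\kappa^2\le M\le\kappa^4$ devices takes $\tilde\Theta((M\kappa^2)^{1/3})$ rounds.

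## 1 Introduction

**Distributed optimization.** Suppose that device $m$ holds a convex $G$-Lipschitz function $f_m$, and that $\mathcal X\subset\mathbb R^n$ is a convex compact set of diameter $D$. We consider the problem

$$\min_{x\in\mathcal X}\ \frac1M\sum_{m=1}^M f_m(x)\tag{1}$$

and its composite version, which is used in personalized federated learning:

$$\min_{x_1,\dots,x_M\in\mathcal X}\ \frac1M\sum_{m=1}^M f_m(x_m)+\frac{\lambda}{2M}\sum_{m=1}^M\|x_m-\bar x\|^2,\qquad \bar x=\frac1M\sum_{m=1}^M x_m.\tag{2}$$

The devices work in $R$ rounds. In each round every device makes $K$ oracle calls, and then the devices communicate. Thus $R$ measures communication and $KR$ measures computation time.

**Gradient-free methods.** Under one-point feedback, a call at $x$ returns only $f_m(x)+\xi$, with fresh noise of variance at most $\sigma^2$. Put

$$\kappa=\frac{GD}{\varepsilon},\qquad T_1=\frac{n^2G^2\sigma^2D^2}{\varepsilon^4}.$$

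When the noise dominates, a single device reaches accuracy $\varepsilon$ with $O(T_1)$ values [5]. This is optimal in high dimension [3]. We call $T_1/(KR)$ the *speed-up* of a distributed method.

Beznosikov, Stepanov, Voronov and Gasnikov [1] showed that such a weak oracle need not increase communication. Their sliding method solves (2) in $O(\sqrt{\lambda D^2/\varepsilon})$ rounds and (1) in $O(\kappa)$ rounds. However, its guarantee gives no speed-up. Minibatching gives the full speed-up $M$, but in high dimension it takes about $\kappa^2$ rounds.

Our goal is to find out what happens between these extremes: how much speed-up can $R$ rounds buy?

### 1.1 Our contribution

Define

$$S_-(R)=\max\{R,\ R^3/\kappa^2\},\qquad S_+(R)=\max\{R^{3/2},\ R^3/\kappa^2\}.$$

Our main result, Theorem 3.1, bounds the speed-up of every randomized method by $\min\{M,S_+(R)\}$, up to logarithms. It holds even if all devices have the same function and the noise is Gaussian. Queries may be made anywhere in $\mathbb R^n$, and messages may have any length.

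Theorem 3.7 gives a method with speed-up $\min\{M,S_-(R)\}$. It sends one vector per device per round and allows different local functions. On (2) it uses as few rounds as [1]. Table 1 summarizes the results for (1).

| | Rounds $R$ | Values per device $KR$ |
|---|---|---|
| Sliding [1] | $\kappa$ | $O(MT_1)$ |
| Minibatching | $\kappa^2$ | $O(T_1/M)$ |
| This paper, upper bound | $R\ge\kappa$ | $\tilde O\big(T_1(1/M+\kappa^2/R^3)\big)$ |
| This paper, lower bound | $\kappa^{4/3}\le R\le c\kappa^2$ | $\tilde\Omega\big(T_1(1/M+\kappa^2/R^3)\big)$ |
| This paper, lower bound | $R\le\kappa^{4/3}$ | $\tilde\Omega\big(T_1(1/M+R^{-3/2})\big)$ |

*Table 1. Leading terms of the complexity of (1) in high dimension. Here $c>0$ is an absolute constant.*

For $R<\kappa^{4/3}$ we do not determine the exact rate. Our bounds differ there by a factor of at most $\sqrt R$, up to logarithms.

### 1.2 Comparison with known results

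**Sliding.** The method of [1] builds on gradient sliding [2]. The factor $M$ in its bound can be avoided by estimating the local gradients separately, but this gives $T_1$, which is still no speed-up. Smoothing-based parallel and federated methods appear in [6, 7]. The accelerated minibatch method of [6] takes $n^{1/4}\kappa$ rounds, which is at least $\kappa^2$ in the dimensions covered by our lower bound.

**Gradient-free methods.** The closest works concern a single device. Rajaraman and Han [3] proved the lower bound $\Omega(T_1)$ by hiding the informative region in an unknown tube. We use this idea as one part of our construction.

Obozov, Dvinskikh and Gasnikov [4] use a noisy value to choose the sign of a Gaussian step in a sampler. They then run an accelerated method on the smooth surrogate (5) below, which is also known as local entropy [12]. Both ideas enter our upper bound. What we add there is the distributed method and its dependence on $R$ and $M$.

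**Distributed setup.** For different local functions, $\Omega(\kappa)$ rounds are necessary within a broad class of span-based methods [9]. For smooth problems with a general stochastic gradient oracle, the better of minibatching and using one device is optimal [8]. The hard oracle of [8] removes the next useful direction from most of its answers. Additive noise in values cannot be designed in this way, and our bounds show that local steps and parallelism then help together.

Our hard function also uses Nemirovski's chain [10] and a variant of the wall of Bubeck, Jiang, Lee, Li and Sidford [11]. Those works forbid adaptivity within a round, whereas we allow about $n^2$ adaptive noisy queries. To our knowledge, Theorem 3.1 is the first lower bound for this model that quantifies the trade-off between rounds and local values.

## 2 Preliminaries

All vector norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $\kappa\ge3$.

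Each $f_m$ is convex and $G$-Lipschitz on $\mathbb R^n$. The noise variables are independent of each other and of the query point. On a given device they are identically distributed, with mean zero and variance at most $\sigma^2$. Their law is unknown and may depend on the device.

**Definition 2.1 (Method).** An *$(M,K,R)$-method* runs for $R$ rounds, in each of which every device makes $K$ successive queries. A query may depend on a shared random seed, on all answers from earlier rounds, and on the device's own answers in the current round. The output may depend on all answers.

**Definition 2.2 (Solution).** A random feasible point is an *$\varepsilon$-solution* if its expected objective value exceeds the minimum by at most $\varepsilon$.

Equal round lengths are no real restriction. If the lengths sum to $T$, the long rounds can be split so that there are at most $2R$ rounds of length $\lceil T/R\rceil$.

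## 3 Main part

### 3.1 Lower bound

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X$ be a Euclidean ball of diameter $D$, let $1\le R\le c\kappa^2$, and put $q=\lceil\ln(10MKR)\rceil$. Assume that*

$$n\ge CM\kappa^4q^2,\qquad\text{or that}\qquad R\ge\kappa^{4/3}\ \text{ and }\ n\ge C\kappa^4q^2.$$

*Suppose that an $(M,K,R)$-method finds an $\varepsilon$-solution of (1) whenever all $f_m$ coincide and the noise is $\mathcal N(0,\sigma^2)$. Then*

$$KR\ \ge\ \frac{c\,T_1}{q^3}\left(\frac1M+\frac1{S_+(R)}\right).$$

We now describe the hard function. After rescaling, $\mathcal X$ is the unit ball and $G=3$, so that $\kappa=6/\varepsilon$. By ignoring at most 15 coordinates, we may assume that 16 divides $n$. Put

$$N=R+1,\quad b=8\varepsilon,\quad \delta=\max\{b,N^{-3/4}\},\quad \omega=\frac b\delta,\quad \beta=\frac1{100\,\delta N^{3/2}},\quad \theta=\frac{\delta}{100\sqrt N}.$$

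For small enough $c$,

$$b^2N\le\delta^2N\le1,\qquad \kappa^{-2}\le\theta\le\beta\le\frac{\delta}{100},\qquad \beta^{-2}=\Theta(S_+(R)).\tag{3}$$

Let $U$ be uniformly distributed on $SO(n)$. Let $v_1,\dots,v_N$ be its first columns, and let $H$ be the span of its first $n/2$ columns. Write $P$ and $P^\perp$ for the projections onto $H$ and $H^\perp$. Define

$$w_\vartheta(x)=\max\{\langle z,x\rangle:\ \|z\|\le1,\ |\langle z,v_i\rangle|\le\vartheta\text{ for }i\le N\}.$$

Every device receives the function $f=\max\{h_0,h_1,h_2,h_3,\ell_1,\dots,\ell_N\}$, where

$$\begin{aligned}
h_0(x)&=3\|x\|-4,& h_1(x)&=\|P^\perp x\|-b,\\
h_2(x)&=2\omega\big(w_\beta(x)-\delta\sqrt N\big),& h_3(x)&=\omega\,w_\theta(x)-2b,\\
\ell_i(x)&=-b\sqrt N\langle v_i,x\rangle-\frac{bi}{4N}.
\end{aligned}\tag{4}$$

This function is convex and $3$-Lipschitz, and it equals $h_0$ when $\|x\|\ge4$. Consider the unit vector $x^*=N^{-1/2}\sum_i v_i$. Since $w_\vartheta(x^*)\le\vartheta\sqrt N$, relations (3) give $f(x^*)\le-b$.

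The chain $\ell_i$ and the inner wall $h_3$ force a device to reach correlation $\beta$ with $v_j$ before it can see $v_{j+1}$. The difficulty is that the inner wall itself depends on $v_j$, and distant queries would magnify this dependence above the noise. The outer wall $h_2$ and the tube $h_1$ prevent that.

To make this precise, let $x^{(j)}$ be the projection of $x$ orthogonal to $v_1,\dots,v_j$. Call $x$ *$j$-regular* if

$$|\langle x,v_j\rangle|\le\beta\|x^{(j-1)}\|\qquad\text{and}\qquad|\langle x,v_i\rangle|\le\theta\|x^{(j)}\|\quad\text{for }j<i\le N.$$

**Lemma 3.2.** *For every $x$ and $j\le R$ there is a function $\psi:\mathbb R\to\mathbb R$, determined by $x,H,v_1,\dots,v_{j-1}$, such that $f(x)=\psi(\langle x,v_j\rangle)$ whenever $x$ is $j$-regular, and*

$$\operatorname{Lip}(\psi)\cdot\max\{\|P^\perp x\|,\ \omega\|x^{(j-1)}\|\}\le6b^2\sqrt N.$$

So informative queries must be close to $H$. The next lemma shows that only a few essentially different directions close to $H$ can be found. Call $x_1,\dots,x_d$ a *thin sequence* if

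$$\operatorname{dist}\big(Px_i,\operatorname{span}\{Px_l:l<i\}\big)>4\|P^\perp x_i\|\qquad\text{for all }i\le d.$$

**Lemma 3.3.** *Let a method make $T$ queries to $f$ in total. If $1\le d\le n/4$ and $n\ge32\ln T$, then the probability that $d$ of these queries form a thin sequence is at most*

$$\frac Cd\left(\frac{T}{n^2\sigma^2}+\frac1n\right).$$

The last lemma shows that a few adaptively chosen directions do not help to learn $v_j$, even if they are measured very accurately. Its exponential tail allows a union bound over all devices.

**Lemma 3.4.** *Let $v$ be uniform on the unit sphere of $\mathbb R^p$, and let $d+1\le p/2$. At steps $t=1,\dots,K$, an adaptive procedure chooses a vector $x_t$, a subspace $E_t\supseteq E_{t-1}$ of dimension at most $d$, and a Lipschitz function $\psi_t$ such that*

$$\operatorname{Lip}(\psi_t)\operatorname{dist}(x_t,E_t)\le\Lambda.$$

*It observes $\psi_t(\langle x_t,v\rangle)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,\sigma^2)$, and finally outputs a unit vector $e$. Then for every integer $q\ge1$, with probability at least $1-\exp(-2q)$,*

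$$|\langle e,v\rangle|\le Cq\left(\sqrt{\frac{d+1}{p}}+\frac{\Lambda\sqrt{qK}}{p\sigma}\right).$$

We apply this with $\Lambda\asymp b^2\sqrt N$ and $p\asymp n$. Up to logarithms, correlation $\beta$ then costs $K\gtrsim n^2\sigma^2\beta^2/(b^4N)$ values. With fewer values, each round uncovers at most one direction, and $v_N$ is never found.

### 3.2 From values to sampling

We turn to the upper bound. In an accelerated method, the errors of inexact local proximal steps accumulate. We avoid this by using the oracle noise to sample, so that the local steps estimate the gradient of one fixed smooth function.

For a convex Lipschitz function $F$ and $\eta,\tau>0$, define

$$\Phi(y)=-\tau\ln\mathbb E\,e^{-F(y+\sqrt{\eta\tau}Z)/\tau},\qquad \pi_y(dx)\propto\exp\Big(-\frac{F(x)}\tau-\frac{\|x-y\|^2}{2\eta\tau}\Big)dx,\tag{5}$$

where $Z\sim\mathcal N(0,I)$.

**Lemma 3.5.** *The function $\Phi$ is convex and has a $(1/\eta)$-Lipschitz gradient. For $X\sim\pi_y$ we have $\nabla\Phi(y)=(y-\mathbb EX)/\eta$ and $\operatorname{Cov}X\preceq\eta\tau I$. Moreover, for every $\vartheta\in(0,1]$,*

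$$0\le\Phi(y)-\min_x\Big[F(x)+\frac{\|x-y\|^2}{2\eta}\Big]\le\operatorname{Lip}(F)\,\vartheta\sqrt{n\eta\tau}+n\tau\ln\frac1\vartheta.\tag{6}$$

The error (6) is paid only once, not in every round. The choices $\vartheta=1/\kappa$ and $\vartheta=1$ lead to the two terms of $S_-(R)$.

### 3.3 Algorithm and convergence analysis

Device $m$ works with $\phi_m=f_m+G\operatorname{dist}(\cdot,\mathcal X)$. A noisy value of this function costs one query. The parameters are

$$\eta=\frac1\lambda,\qquad R=\Big\lceil\sqrt{\lambda D^2/\varepsilon}\Big\rceil,\qquad r=\frac{\varepsilon}{G\sqrt n},\qquad B=\sqrt2\,\sigma,$$

$$\alpha=\min\Big\{\frac1{\kappa^2},\frac{R\min\{M,S_-(R)\}}{T_1\ln\kappa}\Big\},\qquad J=\Big\lceil\frac{2\ln\kappa}\alpha\Big\rceil,\qquad \mu=\frac{\eta\alpha B}r,\qquad \tau=\frac{\mu^2}{\eta\alpha(2-\alpha)}.$$

**Algorithm 1. Sliding with a local sampler**

1. Each device averages $\cos(\Delta/B)$ over $\lceil\kappa^2\rceil$ independent differences $\Delta$ of two values taken at the same point. It sets $\hat c_m$ to the maximum of this average and $1/2$.
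2. Choose $\bar y_0=z_0\in\mathcal X$. For $k=1,\dots,R$, with $\gamma_k=2/(k+1)$:
   - The server sends $y_k=(1-\gamma_k)\bar y_{k-1}+\gamma_kz_{k-1}$.
   - Device $m$ returns $\mathtt{LS}_m(y_k)$, and the server computes the average $g_k$.
   - The server sets $z_k=\Pi_{\mathcal X}(z_{k-1}-k\eta g_k/4)$ and $\bar y_k=(1-\gamma_k)\bar y_{k-1}+\gamma_kz_k$.
3. If $\lambda\ge G^2/\varepsilon$, all devices output $\bar y_R$. Otherwise, device $m$ outputs an $O(\varepsilon)$-minimizer of $f_m(x)+\frac\lambda2\|x-\bar y_R\|^2$ on $\mathcal X$, computed locally as in Appendix E.

**Procedure $\mathtt{LS}_m(y)$**

1. Draw $x\sim\mathcal N(y,\eta\tau I)$.
2. Repeat $J$ times:
   - Draw $Z',e\sim\mathcal N(0,I)$, and draw $s$ with $1/s$ uniform on $[1,1/(1-\alpha)]$.
   - Set $\tilde x=y+s(x-y)+\sqrt{\eta\tau(1-s^2)}\,Z'$.
   - Let $\Delta$ be a noisy value of $\phi_m(\tilde x+re)$ minus a noisy value of $\phi_m(\tilde x-re)$.
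   - Set $w=e$ with probability $\frac12-\frac{\sin(\Delta/B)}{4\hat c_m}$, and $w=-e$ otherwise.
   - Update $x\leftarrow y+(1-\alpha)(x-y)+\mu w$.
3. Return $(y-x)/\eta$.

The outer loop is the accelerated stochastic method of [14], and $\tilde x$ is a randomized midpoint in the spirit of [13]. Because of the sine, the unknown noise law enters only through the number $c_m=\mathbb E\cos((\xi^+-\xi^-)/B)$, where $\xi^\pm$ are two independent noise variables of device $m$.

Put $\rho_m=c_m/\hat c_m$ and $F_m(x)=\rho_m\mathbb E\,\phi_m(x+re)$. Let $\Phi_m$ be given by (5) with $F=F_m$.

**Lemma 3.6.** *Conditionally on $\hat c_m$, the vector $g=\mathtt{LS}_m(y)$ satisfies*

$$\|\mathbb Eg-\nabla\Phi_m(y)\|\le\frac{C\varepsilon}D,\qquad\mathbb E\|g-\nabla\Phi_m(y)\|^2\le\frac{C\varepsilon^2}{D^2}+\frac{2n\tau}\eta.$$

**Theorem 3.7.** *Let $\lambda\ge\varepsilon/D^2$ and $\sigma^2\ge\kappa\varepsilon^2/n$. Algorithm 1 finds an $O(\varepsilon)$-solution of (2) in $R=\lceil\sqrt{\lambda D^2/\varepsilon}\rceil$ rounds. In each round, and in Step 3, every device uses at most*

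$$K=O\left(\kappa^2\ln\kappa+\frac{T_1\ln^2\kappa}{R}\Big(\frac1M+\frac1{S_-(R)}\Big)\right)$$

*values. If $\lambda\ge G^2/\varepsilon$, then $\bar y_R$ is also an $O(\varepsilon)$-solution of (1).*

Since $\sigma^2$ is only an upper bound on the variance, the condition on it can always be met by increasing it.

### 3.4 Applications to distributed optimization

For problem (1) we are free to choose $\lambda$, and $\lambda=\varepsilon R^2/D^2$ gives any prescribed $R\ge\kappa$. If the local functions coincide, every $R\ge1$ is allowed, with one extra round for Step 3. Indeed, (1) and (2) then have the same minimum, and the average of the local outputs solves (1). The same averaging shows that Theorem 3.1 applies to (2) for every $\lambda\ge0$.

**Corollary 3.8.** *Let $\mathcal X$ be a Euclidean ball and let $\sigma\ge\varepsilon$.*

1. *Let $\kappa^{4/3}\le R\le c\kappa^2$ and $n\ge C\kappa^4\ln^2(MT_1)$. Then the minimax number of values per device for (1) is*
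$$KR=\tilde\Theta\left(\frac{n^2G^2\sigma^2D^2}{\varepsilon^4}\Big(\frac1M+\frac{G^2D^2}{\varepsilon^2R^3}\Big)\right).$$
2. *Let $\kappa^2\le M\le\kappa^4$ and $n\ge CM\kappa^4\ln^2(MT_1)$. Then $\tilde\Theta((M\kappa^2)^{1/3})$ rounds are necessary and sufficient for the linear speed-up $KR=\tilde O(T_1/M)$.*

*Proof.* Apply Theorem 3.7 with $\varepsilon$ reduced by a constant factor, together with Theorem 3.1. Since $T_1\ge\kappa^{10}$, the term $R\kappa^2$ is dominated by $T_1\kappa^2/R^3$ when $R=O(\kappa^2)$. For necessity in the second claim, Theorem 3.1 forces either $R>c\kappa^2$ or $S_+(R)=\tilde\Omega(M)$. Both $\kappa^2$ and $M^{2/3}$ are at least $(M\kappa^2)^{1/3}$ in the stated range. $\square$

**Remark.** There is a jump at $R\asymp\kappa^2$. Below it, the speed-up is at most $\tilde O(\kappa^4)$ for any polynomial number of devices. Above it, minibatching removes this ceiling.

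The lower bound holds on every network, because Definition 2.1 allows all devices to exchange everything. On a connected network, the server of Algorithm 1 can be simulated along a spanning tree. This multiplies the number of communications by at most twice the diameter of the network.

# Supplementary Material

## A Basic Facts

Below, $W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is relative entropy.

**Fact A.1 (Gaussian inequalities [16]).** Let $\gamma=\mathcal N(y,s^2I)$, and let $\nu$ have a locally Lipschitz density $h$ with respect to $\gamma$. Then
$$W_2^2(\nu,\gamma)\le2s^2\,\mathr{KL}(\nu\|\gamma)\le s^4\,\mathbb E_\nu\|\nabla\ln h\|^2.$$
A centered $L$-Lipschitz function of a standard Gaussian vector has second moment at most $L^2$ and fourth moment at most $CL^4$.

**Fact A.2 (Brascamp–Lieb inequality [16]).** A density proportional to $e^{-V}$, with $V$ being $s^{-2}$-strongly convex, has covariance at most $s^2I$.

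**Fact A.3 (Logarithmic Sobolev inequality [17, Chapter 5]).** Equip $SO(n)$ with the Haar probability measure and the Frobenius metric. Every positive Lipschitz density $h$ satisfies
$$\int h\ln h\le\frac Cn\int h\,\|\nabla\ln h\|^2.$$

**Fact A.4 (Wilks' distribution [18, Section 8.4]).** Let $x_1,\dots,x_d$ be linearly independent, with $d\le n/2$. Let $P^\perp$ be a uniformly random orthogonal projection of rank $n/2$. Then
$$\frac{\det\operatorname{Gram}(P^\perp x_i)}{\det\operatorname{Gram}(x_i)}$$
is distributed as a product of independent $\operatorname{Beta}\big(\frac{n/2-i+1}2,\frac n4\big)$ variables, $i=1,\dots,d$.

**Fact A.5 (Stochastic gradient method [19]).** Consider a $\lambda$-strongly convex function on a closed convex set, with unbiased stochastic gradients of second moment at most $V^2$. After $T$ steps, projected stochastic gradient descent with weighted averaging has expected error at most $2V^2/(\lambda(T+1))$.

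## B Proof of Lemmas 3.2–3.4

*Proof of Lemma 3.2.* Put
$$t=\|x^{(j-1)}\|,\qquad a=\langle x,v_j\rangle,\qquad\nu=\max\{\|P^\perp x\|,\omega t\}.$$
The numbers $t$ and $\nu$, and the values at $x$ of $h_0,h_1,\ell_1,\dots,\ell_{j-1}$, are determined by $x,H,v_1,\dots,v_{j-1}$. Assume that $x$ is $j$-regular, so that $|a|\le\beta t$.

We start with the walls. Let $\vartheta\in\{\theta,\beta\}$, and drop the constraints with $i>j$ from the definition of $w_\vartheta(x)$. The relaxed maximum is attained in $\operatorname{span}\{v_1,\dots,v_j,x^{(j)}\}$. By regularity, every vector of norm at most one in this span satisfies the dropped constraints. Hence $w_\vartheta(x)=\hat w_\vartheta(a)$, where

$$\hat w_\vartheta(a)=\max\Big\{\sum_{i<j}z_i\langle x,v_i\rangle+z_ja+z_0\sqrt{t^2-a^2}\ :\ \sum_{i=0}^jz_i^2\le1,\ \ |z_1|,\dots,|z_j|\le\vartheta\Big\}.$$

For a fixed length of $(z_j,z_0)$, the best direction is that of $(a,\sqrt{t^2-a^2})$, and this choice has $|z_j|\le\beta$. Therefore $\hat w_\beta$ is constant on $[-\beta t,\beta t]$, and $\hat w_\beta\ge t$.

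On the same interval, $\sqrt{t^2-a^2}$ is $2\beta$-Lipschitz. Since $\theta\le\beta$, the function $\hat w_\theta$ is $3\beta$-Lipschitz there. It also satisfies $t/2\le\hat w_\theta\le\hat w_\beta$.

Next we treat the linear pieces. For every $i\ge j$,
$$b\sqrt N\,|\langle x,v_i\rangle|\le b\sqrt N\beta t=\frac{\omega t}{100N}.\tag{7}$$

- If $\omega t\ge6b$, then $h_3\ge\omega t/2-2b\ge\omega t/6\ge\ell_i$ for all $i\ge j$.
- If $\omega t<6b\le\|P^\perp x\|$, then $h_1\ge5b\ge\ell_i$ for all $i\ge j$.
- If $\nu<6b$, then (7) gives $\ell_j-\ell_i\ge\frac b{4N}-\frac{12b}{100N}>0$ for all $i>j$.

Thus the pieces $\ell_i$ with $i>j$ can always be removed from the maximum, and $\ell_j$ can be removed when $\nu\ge6b$.

Finally, suppose that $\nu\ge2b\sqrt N=2\omega\delta\sqrt N$. If $\hat w_\beta\ge2\delta\sqrt N$, then $h_2\ge\omega\hat w_\beta\ge h_3$. Otherwise $\omega t<2b\sqrt N$, so $\|P^\perp x\|\ge2b\sqrt N$ and $h_1\ge h_3$. In both cases $h_3$ can be removed as well.

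Define $\psi(a)$ on $[-\beta t,\beta t]$ as the maximum of the remaining pieces, and extend it continuously by constants. Which pieces remain depends only on $\nu$. At most two of them depend on $a$:

- $\ell_j$ has slope $b\sqrt N$ and remains only if $\nu<6b$;
- $h_3$ has slope at most $3\omega\beta\le3b$ and remains only if $\nu<2b\sqrt N$.

In either case the slope times $\nu$ is at most $6b^2\sqrt N$. $\square$

*Proof of Lemma 3.3.* Fix the seed of the method. Let $Y\in\mathbb R^T$ be the vector of answers, and let $\mathcal A$ be the event in the lemma. All queries are functions of $Y$.

First we bound the probability of $\mathcal A$ when $U$ is replaced by a copy independent of $Y$. A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. So a thin sequence is linearly independent and satisfies

$$\det\operatorname{Gram}(P^\perp x_i)\le\prod_i\|P^\perp x_i\|^2<16^{-d}\det\operatorname{Gram}(Px_i)\le16^{-d}\det\operatorname{Gram}(x_i).$$

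Let $k=n/16$. If $\zeta\sim\operatorname{Beta}(a,n/4)$ with $a\ge n/8$, then
$$\mathbb E\zeta^{-k}=\prod_{l=1}^k\frac{a+n/4-l}{a-l}\le5^k.$$
By Fact A.4 and Markov's inequality, a fixed sequence is thin with probability at most $(5/16)^{kd}\le e^{-nd/16}$. There are at most $T^d$ sequences. Hence, under independence, $\mathcal A$ has probability at most $e^{-nd/32}$.

Now we bound the mutual information $I(U;Y)$. Write $f_U$ for the function (4), and note that $f_U(x)=f_I(U^\top x)$. This value is $12$-Lipschitz in $U$ if $\|x\|\le4$, and does not depend on $U$ otherwise. Apply Fact A.3 to the posterior density of $U$ and average over $Y$:

$$I(U;Y)\le\frac Cn\,\mathbb E\Big\|\frac1{\sigma^2}\sum_{t=1}^T\xi_t\nabla_Uf_U(x_t)\Big\|^2\le\frac{CT}{n\sigma^2}.$$

The last step holds because, given $U$, the summands are martingale differences.

The data processing inequality for the indicator of $\mathcal A$ gives $\mathbb P(\mathcal A)\,nd/32\le I(U;Y)+\ln2$. This proves the claim. $\square$

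*Proof of Lemma 3.4.* We integrate by parts against the posterior, as in the van Trees inequality and in tracing arguments [15]. Fix the seed of the procedure.

Build an orthonormal sequence $s_1,\dots,s_{d+1}$ by appending vectors whenever $E_t$ grows. After the last step, complete the sequence so that its span contains $e$. Let $t_i$ be the number of observations made before $s_i$ is appended. This is a stopping time. Put
$$z_i=\langle s_i,v\rangle,\qquad Q_i=\sum_{l\le i}z_l^2,\qquad Q=Q_{d+1}\le1.$$
Since $|\langle e,v\rangle|\le\sqrt Q$, it suffices to bound the moments of $Q$.

Define
$$\Sigma_t=\frac1{\sigma^2}\sum_{l\le t}\xi_l\,\psi_l'(\langle x_l,v\rangle)\,P_{E_l^\perp}x_l,\qquad\Sigma^*=\max_{t\le K}\|\Sigma_t\|,$$
with $\psi_l'=0$ where the derivative does not exist. Given $v$, the coefficients of the $\xi_l$ are predictable and have norm at most $\Lambda/\sigma^2$. Represent the $\xi_l$ as Brownian increments. Itô's formula for $\|\cdot\|^{2q}$ then gives $(\mathbb E\|\Sigma_K\|^{2q})^{1/q}\le(2q-1)K\Lambda^2/\sigma^2$. By Doob's inequality,
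$$\|\Sigma^*\|_{L_{2q}}\le2\sqrt{2qK}\,\Lambda/\sigma.\tag{8}$$

Fix $i$, and condition on the first $t_i$ observations and on $z_1,\dots,z_{i-1}$. Let $v'$ be the projection of $v$ orthogonal to $s_1,\dots,s_{i-1}$. It lies on a sphere of known radius $\varrho\le1$ in a space of dimension $p-i+1$. Its density on this sphere is proportional to the likelihood of the observations.

For $l\le t_i$ we have $E_l\subseteq\operatorname{span}\{s_1,\dots,s_{i-1}\}$. So the gradient of the log-likelihood with respect to $v'$ is the projection of $\Sigma_{t_i}$ onto that space. The tangent field $\varrho^2s_i-z_iv'$ has spherical divergence $-(p-i)z_i$. Integration by parts with the test function $Q_i^{q-1}z_i$ therefore gives

$$(p-i)\,\mathbb E[Q_i^{q-1}z_i^2]\le(2q-1)\,\mathbb EQ_i^{q-1}+\mathbb E\big[Q_i^{q-1}\big(|z_i|\,|\langle s_i,\Sigma_{t_i}\rangle|+z_i^2\Sigma^*\big)\big].$$

For $l>t_i$ we have $s_i\in E_l$, and hence $\langle s_i,\Sigma_{t_i}\rangle=\langle s_i,\Sigma_K\rangle$. Now sum over $i$. Using $Q^q\le q\sum_iQ_i^{q-1}z_i^2$, the Cauchy–Schwarz inequality and $Q\le\sqrt Q$, we obtain

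$$\frac p{2q}\,\mathbb EQ^q\le2q(d+1)\,\mathbb EQ^{q-1}+2\,\mathbb E[Q^{q-1/2}\Sigma^*].$$

By Hölder's inequality, $A=\|\sqrt Q\|_{L_{2q}}$ satisfies
$$A^2\le\frac{4q^2(d+1)}p+\frac{4qA}p\|\Sigma^*\|_{L_{2q}}.$$
Thus $A\le2q\sqrt{(d+1)/p}+4q\|\Sigma^*\|_{L_{2q}}/p$. The lemma follows from (8) and Markov's inequality. $\square$

## C Proof of Theorem 3.1

It suffices to prove
$$KR\ge\frac{c\,T_1}{q^3S_+(R)}.\tag{9}$$
Indeed, every $(M,K,R)$-method can be simulated by a $(1,MKR,1)$-method. Applying (9) to the simulation gives $MKR\ge cT_1/q^3$, which is the other term of the theorem.

Suppose that (9) fails. In our normalization $T_1=n^2\sigma^2\kappa^4/36$, so (3) gives
$$KN\le c'\,n^2\sigma^2\kappa^4\beta^2/q^3,\tag{10}$$
where $c'$ tends to zero with $c$. We show that the error, averaged over $U$, exceeds $\varepsilon$. For this we may fix the seed of the method.

We first assume $n\ge CM\kappa^4q^2$, and put $d=\lceil M\kappa^4\beta^2\rceil$. By (3), we have $d\le2M\kappa^4\beta^2$. Both $d$ and $N$ are at most a small constant times $n$.

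**A modified experiment.** Run the method with the same $U$ and the same noise, but answer its queries as follows.

At the start of round $j$, assign to each device the subspace $E=\{0\}$. When the device queries $x$, add $Px$ to $E$ if $\operatorname{dist}(Px,E)>4\|P^\perp x\|$. Then return $\psi(\langle x,v_j\rangle)+\xi$, with $\psi$ from Lemma 3.2. There is one exception: once $\dim E$ reaches $d$, freeze $E$, and return only the noise for this query and for the device's remaining queries in the round.

In this experiment, the answers in rounds up to $j$ depend on $U$ only through $H,v_1,\dots,v_j$.

**All queries are regular.** Fix a round $j$ and a device. Condition on $H,v_1,\dots,v_{j-1}$ and on the earlier rounds. Then $v_j$ is uniform on the unit sphere of
$$H_j=H\cap\{v_1,\dots,v_{j-1}\}^\perp,$$
which has dimension $p\ge n/4$. Let $P_j$ be the projection onto $H_j$. Until the exception applies, every query satisfies, after the update of $E$,
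$$\operatorname{dist}(P_jx,P_jE)\le\operatorname{dist}(Px,E)\le4\|P^\perp x\|.$$
By Lemma 3.2, the device is therefore a procedure of the kind in Lemma 3.4. Its vectors are $P_jx$, its subspaces are $P_jE$, and $\Lambda=24b^2\sqrt N$. After the exception applies we take $\psi_t=0$.

Apply Lemma 3.4 with $e$ equal to the direction of $P_jx$ for a given query $x$. For large enough $C$, the dimension assumption makes the first term of the bound at most $\beta/2$. Since $b=48/\kappa$, inequality (10) with small enough $c'$ does the same for the second term. Hence
$$|\langle x,v_j\rangle|\le\beta\|P_jx\|\le\beta\|x^{(j-1)}\|$$
except with probability $\exp(-2q)$. Over all $MKR$ queries, these probabilities sum to at most $1/100$.

Now let $i>j$. Given $H,v_1,\dots,v_j$ and all answers up to round $j$, the vector $v_i$ is uniform on the unit sphere of $H_{j+1}$. By concentration on the sphere,
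$$\mathbb P\big(|\langle x,v_i\rangle|>\theta\|x^{(j)}\|\big)\le2\exp(-n\theta^2/8).$$
Since $\theta\ge\kappa^{-2}$, these probabilities sum to at most $1/100$ over all queries and all $i$. So with probability at least $0.98$, every query of every round $j$ is $j$-regular.

**The output is bad.** Given $H,v_1,\dots,v_R$, the output $\hat x\in\mathcal X$ of the modified experiment is independent of $v_N$. Thus $\mathbb E\langle\hat x,v_N\rangle^2\le4/n$. With probability at least $1-64N/n\ge0.9$, we have $|\langle\hat x,v_N\rangle|\le1/(4\sqrt N)$. On this event,
$$f(\hat x)\ge\ell_N(\hat x)\ge-b/2.$$

**Comparison with the true experiment.** By Lemma 3.3 and (10), the true experiment contains a thin sequence of $d$ queries with probability at most $0.1$.

Suppose that it contains none, and that all queries of the modified experiment are regular. We show by induction over the queries that the two experiments coincide. If they agree so far, they produce the same next query. The vectors added to $E$ then come from a thin sequence of true queries, so $\dim E<d$ and the exception does not apply. By Lemma 3.2, the answers agree as well.

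Consequently, with probability greater than $1/2$, the true output satisfies $f(\hat x)-f(x^*)\ge b/2=4\varepsilon$. The expected error thus exceeds $\varepsilon$ for some $U$, which is a contradiction.

**The second dimension assumption.** If $R\ge\kappa^{4/3}$, then $\delta=b$ and $\omega=1$. Lemma 3.2 gives $\operatorname{Lip}(\psi)\|P_jx\|\le6b^2\sqrt N$ directly. We keep $E=\{0\}$, omit the exception, and apply Lemma 3.4 with $d=0$. Lemma 3.3 is not needed, and $n\ge C\kappa^4q^2$ suffices in every step. $\square$

## D Proof of Lemmas 3.5 and 3.6

*Proof of Lemma 3.5.* Differentiation under the integral sign gives
$$\nabla\Phi(y)=\frac{y-\mathbb EX}\eta,\qquad\nabla^2\Phi(y)=\frac I\eta-\frac{\operatorname{Cov}X}{\eta^2\tau}.$$
By Fact A.2, $\operatorname{Cov}X\preceq\eta\tau I$. Hence $0\preceq\nabla^2\Phi\preceq I/\eta$.

Let $x_y$ be the minimizer in (6). At any $x$, the minimized expression exceeds its minimum by at least $\|x-x_y\|^2/(2\eta)$. Inserting this into the integral that defines $\Phi$ gives the lower bound.

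By Jensen's inequality, every probability measure $\nu$ satisfies
$$\Phi(y)\le\mathbb E_\nu F+\tau\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(y,\eta\tau I)\big).$$
Take $\nu=\mathcal N(x_y,\vartheta^2\eta\tau I)$. The first term is at most $F(x_y)+\operatorname{Lip}(F)\vartheta\sqrt{n\eta\tau}$. The second is at most $\|x_y-y\|^2/(2\eta)+n\tau\ln(1/\vartheta)$. $\square$

*Proof of Lemma 3.6.* We omit the index $m$ on $\phi$, $F$, $\Phi$ and $\rho$. Since $c_m\ge1-\sigma^2/B^2=1/2$, we have $\rho\le2$ and $\|\nabla F\|\le4G$.

**The signed vector.** Fix $\tilde x$ and let $u(e)=\phi(\tilde x+re)-\phi(\tilde x-re)$. This function is odd and $4rG$-Lipschitz, so $\mathbb Eu^2\le16r^2G^2$. The difference of two noise variables is symmetric, and therefore
$$\mathbb E[\sin(\Delta/B)\mid e]=c_m\sin(u(e)/B).$$
It follows that $w$ has density $1+\chi$ with respect to $\mathcal N(0,I)$, where $\chi=-\frac\rho2\sin(u/B)$.

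The relative entropy of this law is at most $\mathbb E\chi^2\le16r^2G^2/B^2$. By Fact A.1, we can couple $w$ with $Z\sim\mathcal N(0,I)$ so that
$$w=Z-\frac rB\,\tilde g,\qquad\mathbb E\|\tilde g\|^2\le32G^2.\tag{11}$$

Gaussian integration by parts gives $\mathbb Ew=\mathbb E\nabla\chi$, that is, $\mathbb E\tilde g=\frac\rho{2r}\mathbb E[\cos(u/B)\nabla u]$. Also $\nabla F(\tilde x)=\frac\rho{2r}\mathbb E\nabla u$. Using $\sigma^2\ge\kappa\varepsilon^2/n$, as assumed in Theorem 3.7, we get
$$\|\mathbb E\tilde g-\nabla F(\tilde x)\|\le4G\,\frac{\mathbb Eu^2}{2B^2}\le\frac{16G}\kappa.\tag{12}$$

**One step of the sampler.** Suppose that the current iterate $x$ is coupled with $X\sim\pi_y$. Condition on both, and put $\mathcal D=x-X$. By (11), the next iterate is
$$x^+=y+(1-\alpha)(x-y)+\mu Z-\eta\alpha\tilde g.$$

Define $h$ by $e^{-h/\eta}=1-\alpha$. For a Brownian motion $\mathcal B$, let
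$$O_t=\sqrt{2\tau}\int_0^te^{-(t-t')/\eta}\,d\mathcal B_{t'}.$$
Since $O_h\sim\mathcal N(0,\mu^2I)$, we can construct $\mathcal B$, independent of $(x,X)$, so that $O_h=\mu Z$. Let $X_t$ solve
$$dX_t=-\big(\nabla F(X_t)+(X_t-y)/\eta\big)\,dt+\sqrt{2\tau}\,d\mathcal B_t,\qquad X_0=X.$$
This Langevin diffusion has a Lipschitz drift and preserves $\pi_y$.

Put $x_t=y+e^{-t/\eta}(x-y)+O_t$. Variation of constants gives
$$\|x_t-X_t-e^{-t/\eta}\mathcal D\|\le4G\eta\alpha\qquad(0\le t\le h),\tag{13}$$
$$x^+-X_h=(1-\alpha)\mathcal D+\eta\alpha(\bar g-\tilde g),\qquad\bar g=\int_0^h\nabla F(X_t)\,\frac{e^{-(h-t)/\eta}}{\eta\alpha}\,dt.\tag{14}$$

The weight in (14) is a probability density under which $e^{t/\eta}$ is uniform on $[1,1/(1-\alpha)]$. So $\tilde x$ has the law of $x_t$ at a time $t$ drawn from this density.

By convexity, $\langle\nabla F(X_t)-\nabla F(x_t),x_t-X_t\rangle\le0$. Together with (13) and $e^{t/\eta}\le2$, this implies
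$$\langle\nabla F(X_t)-\nabla F(x_t),\mathcal D\rangle\le64G^2\eta\alpha.$$
Averaging over $t$ and using (12), we obtain
$$\mathbb E\langle\bar g-\tilde g,\mathcal D\rangle\le64G^2\eta\alpha+16G\|\mathcal D\|/\kappa.$$

Now square (14), and use $\mathbb E\|\bar g-\tilde g\|^2\le96G^2$, Young's inequality and $\alpha\le\kappa^{-2}$. The result is
$$\mathbb E\|x^+-X_h\|^2\le(1-\alpha)\|\mathcal D\|^2+C\alpha\,\eta^2G^2/\kappa^2.$$

**All steps.** By Fact A.1, the initial point can be coupled with $\pi_y$ at mean squared distance at most $16\eta^2G^2$. Since $(1-\alpha)^J\le\kappa^{-2}$, the final iterate is coupled with some $X\sim\pi_y$ so that
$$\mathbb E\|x-X\|^2\le C\eta^2G^2/\kappa^2=C\eta^2\varepsilon^2/D^2.$$
Both claims follow, because $\nabla\Phi(y)=(y-\mathbb EX)/\eta$ and $\mathbb E\|X-\mathbb EX\|^2\le n\eta\tau$. $\square$

## E Proof of Theorem 3.7

The choice of parameters gives
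$$\frac{D^2}{\varepsilon R^2}\le\eta\le\frac{4D^2}{\varepsilon R^2},\qquad n\tau\le\frac{2\eta\alpha T_1\varepsilon^2}{D^2}\le\frac{8\varepsilon\min\{M,S_-(R)\}}{R\ln\kappa}.\tag{15}$$
A device uses $2J$ values per round, and $2\lceil\kappa^2\rceil$ more in the first round. This is within the stated budget.

**The outer loop.** Condition on all $\hat c_m$, and let $\Phi=\frac1M\sum_m\Phi_m$. Given $y_k$, the local runs are independent. By Lemma 3.6, the error $g_k-\nabla\Phi(y_k)$ has conditional mean of norm at most $C\varepsilon/D$. Its conditional second moment is at most
$$V^2=\frac{C\varepsilon^2}{D^2}+\frac{2n\tau}{\eta M}.$$

Fix $u\in\mathcal X$. We have $\bar y_k-y_k=\gamma_k(z_k-z_{k-1})$, so smoothness and Young's inequality yield
$$\Phi(\bar y_k)\le\Phi(y_k)+\gamma_k\langle g_k,z_k-z_{k-1}\rangle+\frac{\gamma_k^2}\eta\|z_k-z_{k-1}\|^2+\frac\eta2\|g_k-\nabla\Phi(y_k)\|^2.$$

The point $z_k$ minimizes $\langle g_k,z\rangle+\frac2{k\eta}\|z-z_{k-1}\|^2$ on $\mathcal X$, and $\gamma_k\le2/k$. Hence the two middle terms sum to at most
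$$\gamma_k\langle g_k,u-z_{k-1}\rangle+\frac{2\gamma_k}{k\eta}\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big).$$

Note that $y_k+\gamma_k(u-z_{k-1})=(1-\gamma_k)\bar y_{k-1}+\gamma_ku$. By convexity, $A_k=\mathbb E\Phi(\bar y_k)-\Phi(u)$ therefore satisfies
$$A_k\le(1-\gamma_k)A_{k-1}+\frac{2\gamma_k}{k\eta}\,\mathbb E\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big)+C\gamma_k\varepsilon+\frac{\eta V^2}2.$$
Multiply by $k(k+1)$, sum over $k$, and use (15):
$$A_R\le\frac{4D^2}{\eta R^2}+C\varepsilon+R\eta V^2\le C\varepsilon+\frac{2Rn\tau}M=O(\varepsilon).\tag{16}$$

**From the surrogate to the problem.** For $y\in\mathcal X$ define
$$\Psi_m(y)=\min_{x\in\mathcal X}\Big[f_m(x)+\frac\lambda2\|x-y\|^2\Big],\qquad\Psi=\frac1M\sum_m\Psi_m.$$
The optimal value of (2) equals $\min_{y\in\mathcal X}\Psi(y)$. Three errors separate $\Phi_m$ from $\Psi_m$.

1. *The error (6) is $O(\varepsilon)$.* If $R\ge\kappa$, take $\vartheta=1$. Then (15) gives $G^2n\eta\tau\le32\varepsilon^2$. If $R<\kappa$, take $\vartheta=1/\kappa$. Then (15) gives $n\tau\ln\kappa\le8\varepsilon$ and $G\sqrt{n\eta\tau}/\kappa\le6\varepsilon$.
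2. *Gaussian smoothing* changes $\rho_m\phi_m$ by at most $4Gr\sqrt n=4\varepsilon$. Once it is removed, the minimum in (6) may be restricted to $\mathcal X$, because projecting onto $\mathcal X$ increases neither $\phi_m$ nor the distance to $y$.
3. *Replacing $\rho_mf_m$ by $f_m$* changes this minimum by at most $|\rho_m-1|GD$, up to a constant independent of $y$. By Step 1 of the algorithm, $\mathbb E|\rho_m-1|\le2\,\mathbb E|c_m-\hat c_m|\le2/\kappa$. So the expected error is at most $2\varepsilon$.

Apply (16) with $u$ a minimizer of $\Psi$ on $\mathcal X$, and average over the $\hat c_m$. This gives
$$\mathbb E\Psi(\bar y_R)-\min_{\mathcal X}\Psi=O(\varepsilon).\tag{17}$$

**The output.** If $\lambda\ge G^2/\varepsilon$, then $f_m-\varepsilon/2\le\Psi_m\le f_m$ on $\mathcal X$. By (17), the common point $\bar y_R$ is an $O(\varepsilon)$-solution of both (1) and (2).

Now let $\lambda<G^2/\varepsilon$. The minimizer in the definition of $\Psi_m(\bar y_R)$ lies within distance $2G/\lambda$ of $\bar y_R$. On this part of $\mathcal X$, device $m$ applies Fact A.5 to the function
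$$\mathbb Ef_m(x+re)+\frac\lambda2\|x-\bar y_R\|^2,$$
whose smoothing error is at most $\varepsilon$.

Let $\Delta$ be the difference of noisy values of $f_m$ at $x+re$ and $x-re$. Then $\frac\Delta{2r}e+\lambda(x-\bar y_R)$ is an unbiased gradient estimate. By Fact A.1, its second moment is
$$O(nG^2+n\sigma^2/r^2)=O(n^2G^2\sigma^2/\varepsilon^2).$$
So accuracy $O(\varepsilon)$ takes $O(n^2G^2\sigma^2/(\lambda\varepsilon^3))=O(T_1/R^2)$ values. Here $R\le\kappa+1$, so $S_-(R)\le2R$ and this cost is within the budget.

Finally, $\sum_m\|x_m-\bar x\|^2\le\sum_m\|x_m-\bar y_R\|^2$. The expected objective (2) at the outputs is therefore at most $\mathbb E\Psi(\bar y_R)+O(\varepsilon)$, and (17) completes the proof. $\square$
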